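# Tight Digit-by-Digit Regret for Multi-Objective Stochastic Linear Bandits with Priority Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-objective stochastic linear bandit with priority chains, objectives are ranked lexicographically within each chain, and chains are compared by Pareto dominance. The regret is a gross-scalar with one digit for each rank. Cheng et al. (2024) state the bound $\widetilde O((dKT)^{2/3})$ for $K$ arms, dimension $d$ and horizon $T$. For every arrangement of two or more chains and obliviously chosen contexts, we determine which bounds on the digits can hold simultaneously. The answer is tight in $d$, $K$ and $T$, up to logarithms, once $T\ge d^3$. Every non-leading digit shared by two chains must grow linearly in the worst case, so the earlier bound cannot hold for such digits. For all other digits, a deterministic polynomial-time algorithm improves that bound and is optimal. If the longest chain exceeds the second longest by $n$ objectives, the optimal common bound is $\sqrt{dT}$ for $n=0$, $d^{1/3}T^{2/3}$ for $n=1$, and

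$$\min\Big\{d^{\frac13}(KT)^{\frac23},\ (dK)^{\frac1{n+1}}T^{\frac n{n+1}},\ d^{\frac1{2n}}T^{1-\frac1{2n}}\Big\}$$

for $n\ge2$.

## 1 Introduction

A bandit learner repeatedly picks an arm and sees only the reward of that arm. When rewards are vectors, its performance depends on how vectors are ordered. The Pareto order treats the objectives as incomparable (Drugan and Nowé 2013). The lexicographic order ranks them strictly (Hüyük and Tekin 2021).

Priority chains combine these orders. A service may rank safety above speed, for example, while regarding cost as incomparable with both. Cheng et al. (2024) brought this mixed Pareto-lexicographic order (MPL-PC) to multi-objective stochastic linear bandits (MOSLB). Their Theorem 1 bounds the regret by a gross-scalar whose digits all equal

$$100\epsilon^{-2}d\gamma_T^2\log T+2TK\epsilon,\qquad \gamma_T=\widetilde O(\sqrt d),$$

which is $\widetilde O((dKT)^{2/3})$ for the best $\epsilon$. This is vacuous once $K\ge\sqrt T/d$, and no lower bound accompanies it.

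An inequality between gross-scalars is settled by the first digit on which they differ. Thus a small leading digit alone would satisfy the theorem, while saying nothing about lower priorities. The discussion and experiments of Cheng et al. concern each digit separately, and we study this stronger requirement. Our contributions are the following.

- We give an algorithm that takes a target bound for each digit not shared by two chains, and for the leading digit. It meets all targets under one explicit condition (Theorem 1). With equal targets it improves $(dKT)^{2/3}$ by a factor of at least $d^{1/3}$, and it also has a sublinear bound that depends only logarithmically on $K$.
- We prove that the same condition is necessary whenever there are at least two chains (Theorem 2). This gives the entire trade-off among priorities.
- We prove that no algorithm has sublinear regret in any of the remaining digits (Theorem 3).

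Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 present the algorithm and the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

We review the three lines of work on which the paper builds.

### Stochastic Bandits

Auer (2002) split observations into layers to keep the noise in each regression independent of its design. Chu et al. (2011) used this device with ridge regression and showed that $\sqrt{dT}$ is the right rate, up to logarithms, for one objective and finitely many arms. We use their layers, together with the confidence sets and potential lemma of Abbasi-Yadkori, Pál, and Szepesvári (2011).

Our algorithm tolerates more regret from an arm that is more informative. This principle underlies information-directed sampling (Russo and Van Roy 2014) and the decision-estimation coefficient (Foster et al. 2021). The simplest $T^{2/3}$ case of our lower bound follows the costly-information argument from partial monitoring (Cesa-Bianchi, Lugosi, and Stoltz 2006). Lattimore (2015) characterized achievable vectors of regrets, indexed there by arms.

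### Multi-objective Bandits

For the Pareto order, Lu et al. (2019) obtained $\widetilde O(d\sqrt T)$ regret with generalized linear rewards, and Guan and Xu (2026) gave gap-dependent bounds for unstructured arms. Pareto regret corresponds to the leading digit alone.

For the lexicographic order, Tekin and Turgay (2018) handled two objectives by attending to the second only after the first is well estimated. Our two stages follow that pattern. Hüyük and Tekin (2021) obtained $\widetilde O(T^{2/3})$ regret for any number of objectives by linking overlapping confidence intervals, an idea from Joseph et al. (2016). Later results treat linear, Lipschitz, unstructured and low-rank models (Xue et al. 2025a, 2025b, 2026a, 2026b), and several reach order $\sqrt T$. They concern a single chain, and their bounds depend on a parameter limiting the trade-off between objectives. We assume no such parameter.

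The closest work is Cheng et al. (2024), which applies interval linking to each chain. A linked component can span $K$ intervals, which explains their factor $K$. We know of no later regret bound for several chains. In place of linking, we compare arms in pairs. Lexicographic comparisons with a tolerance can form cycles (Tversky 1969), and the main step of our analysis is to determine when such cycles can occur.

### Grossone Methodology

A gross-scalar (Sergeyev 2017) is, for our purposes, an expression $z_1+z_2①^{-1}+\dots+z_L①^{1-L}$ with real digits. Lai, Fiaschi, and Cococcioni (2020) used gross-scalars to encode priority chains. We identify them with vectors in $\mathbb R^L$, added coordinatewise and ordered lexicographically.

## 3 Problem Description

In round $t\in[T]$, with $T\ge2$, the learner sees contexts $\mathbf x_{t,a}\in\mathbb R^d$ for $a\in[K]$. It plays $a_t$ and observes

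$$y_{t,k}=\langle\boldsymbol\theta_k^*,\mathbf x_{t,a_t}\rangle+\eta_{t,a_t,k},\qquad k\in[m],$$

where $\|\mathbf x_{t,a}\|\le1$ and $\|\boldsymbol\theta^*_k\|\le1$. We consider two settings.

- *Oblivious contexts* are fixed before play, as happens with a fixed arm set. The noise arrays $\eta_t$ are independent across rounds, and each entry is $R$-sub-Gaussian.
- *Adaptive contexts* may depend on the past. Each observed noise entry is $R$-sub-Gaussian conditionally on the past, the current contexts and $a_t$.

The notation $\widetilde O$ treats $R$ as a constant and hides powers of $\log(mKT/\delta)$. We omit the round index when it is clear.

### Mixed Pareto-lexicographic Order

The objectives form $c$ chains of lengths $m_1\ge\dots\ge m_c$. Put $L=m_1$. Let $\mu_h(a)\in\mathbb R^L$ be the gross-scalar of mean rewards of arm $a$ in chain $h$, padded with zeros. Its first digit $\mu_{h,1}(a)$ is the *head* of the chain. We write $f(a)=\mu_1(a)$ for the longest chain, with digits $f_i(a)$.

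A tuple of gross-scalars $(u_h)_{h\in[c]}$ *dominates* a different tuple $(v_h)_{h\in[c]}$ if $u_h\ge v_h$ for every $h$.

**Definition 1** *(Gap and regret; Cheng et al. 2024, Definition 5). The gap $\Delta(a)$ is the lexicographic infimum of the gross-scalars $\zeta$ with nonnegative digits for which $(\mu_h(a)+\zeta)_h$ is dominated by no $(\mu_h(b))_h$, $b\in[K]$. The regret is $PCR(T)=\sum_t\Delta(a_t)$. Their $i$-th digits are $\Delta_i(a)$ and $PCR_i(T)$.*

The gap has a closed form. With lexicographic minima and maxima, put

$$z(a,b)=\min_{h\in[c]}\big(\mu_h(b)-\mu_h(a)\big),\qquad z(a)=\max_{b\in[K]}z(a,b).$$

A maximizing arm $b$ is a *witness* for $a$.

We call digits $2,\dots,m_2$ *shared*. The *tail* digits are those that occur only in the longest chain:

$$J=\{m_2+1,\dots,m_1\},\qquad n=|J|,\qquad I=\{1\}\cup J.$$

If $c=1$, we set $m_2=1$.

**Lemma 1** *Let $b$ be a witness for $a$.*

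1. *$\Delta(a)$ is obtained from $z(a)$ by setting its first negative digit, if any, and all later digits to zero. Every digit of $\Delta(a)$ lies in $[0,2]$.*
2. *$\Delta_1(a)=\max_{b'}\min_h(\mu_{h,1}(b')-\mu_{h,1}(a))$. The arm $b$ attains this maximum, and $\Delta_1(b)=0$.*
3. *If $i\in J$ and $\Delta_i(a)>0$, then $f_j(b)\ge f_j(a)$ for all $j<i$, and $\Delta_i(a)=f_i(b)-f_i(a)$.*

### Regret Budgets

A *budget* is a vector $r\in(0,1]^I$. It asks that $PCR_i(T)$ be at most about $r_iT$ for every $i\in I$.

**Definition 2** *(Budget index). For $j\le i$ in $J$, let*

$$K_{j,i}=\min\Big\{K,\ \prod_{l=j+1}^{i}\frac1{r_l}\Big\},$$

*so that $K_{j,j}=1$. The index $\Phi(r)$ is the smallest of the following numbers:*

$$\text{(a) } r_j^2\ \ (j\in I),\qquad \text{(b) } r_1^2r_i\ \ (i\in J),\qquad \text{(c) } \frac{r_j^2\,r_i}{K_{j,i-1}K_{j,i}}\ \ (j<i\text{ in }J).$$

For $c\ge2$, Theorems 1 and 2 show that $\Phi(r)=d/T$ is the boundary between attainable and unattainable budgets.

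## 4 The Learning Algorithm

### MOSLB-CT

Algorithm 1 has a head stage, which eliminates arms using only the heads, and a tail stage, which applies a challenge test (CT). Let $S=\lceil\log_4T\rceil$ and

$$\beta=\begin{cases}1+R\sqrt{2\log(2mKST/\delta)}&\text{for oblivious contexts},\\[2pt] 1+R\sqrt{d\log(1+T)+2\log(mS/\delta)}&\text{for adaptive contexts}.\end{cases}$$

Set

$$H=1+8Sd\beta^2\log(1+T),\qquad \epsilon=\sqrt{H/T},\qquad \lambda=32L\max\Big\{1,\frac{\epsilon}{\sqrt{\Phi(r)}}\Big\}.$$

Let $s_0$ be the least integer $s\ge0$ with $2^{-s}\le\lambda r_1$. Since $\lambda r_1\ge32\epsilon\ge2^{-S}$, we have $s_0\le S$.

Past rounds are stored in disjoint layers $\Psi_1,\dots,\Psi_S$. Layer $s$ has

$$V_s=I_d+\sum_{\tau\in\Psi_s}\mathbf x_{\tau,a_\tau}\mathbf x_{\tau,a_\tau}^\top,\qquad \hat{\boldsymbol\theta}^s_k=V_s^{-1}\sum_{\tau\in\Psi_s}y_{\tau,k}\,\mathbf x_{\tau,a_\tau}.$$

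Write $\hat\mu^s$ and $\hat f^s$ for the resulting estimates of the means, and put $\hat\mu^0=0$. The *depth* $s(a)$ of an arm is the largest $s\in\{0,\dots,S\}$ such that

$$\beta\|\mathbf x_{t,a}\|_{V_q^{-1}}\le2^{-q}\quad\text{for all }1\le q\le s,$$

where $\|\mathbf x\|_V^2=\mathbf x^\top V\mathbf x$. Its *width* and *weight* are

$$w(a)=2^{-s(a)},\qquad \chi(a)=1+w(a)^2/\epsilon^2.$$

Two arms are compared at the smaller of their depths. With $q=\min\{s(a),s(b)\}$, put

$$U_i(a,b)=\hat f^q_i(b)-\hat f^q_i(a)+2^{1-q}.$$

An arm $b\ne a$ *challenges $a$ at digit $i\in J$* if

$$U_j(a,b)\ge0\ \text{ for all } j\in J,\ j<i,\qquad\text{and}\qquad U_i(a,b)>\lambda r_i\chi(a).\tag{1}$$

The weight makes an uncertain arm harder to challenge, which is how the tail stage explores.

**Algorithm 1: MOSLB-CT**

**Input:** horizon $T$, confidence $\delta\in(0,1)$, budget $r$. All layers start empty. Each round runs the following steps.

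1. Observe the contexts, compute the depths and estimates, and set $\mathcal A_0=[K]$.
2. *Head stage.* For $s=1,\dots,s_0$:
   - If some $a\in\mathcal A_{s-1}$ has depth $s-1$, play the first such arm and go to step 5.
   - Otherwise set $\mathcal A_s=\{a\in\mathcal A_{s-1}:\max_{b\in\mathcal A_{s-1}}\min_h(\hat\mu^s_{h,1}(b)-\hat\mu^s_{h,1}(a))\le2^{1-s}\}$.
3. *Tail stage.* For $s=s_0,\dots,S$: if some arm of $\mathcal A_{s_0}$ has depth $s$ and is challenged by no arm of $\mathcal A_{s_0}$, play the first such arm and go to step 5.
4. Play arm 1, discard the observation, and end the round.
5. If $s(a_t)<S$, store the round in layer $s(a_t)+1$.

With probability at least $1-\delta$, step 4 is never reached. Each round takes time polynomial in $K$, $d$, $m$ and $\log T$.

**Theorem 1** *Consider any chains, any budget $r$, and either setting. With probability at least $1-\delta$, MOSLB-CT satisfies*

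$$PCR_i(T)\le160\,L\,r_iT\,\max\left\{1,\sqrt{\frac{H}{T\,\Phi(r)}}\right\}\qquad\text{for all }i\in I.$$

*In particular, $PCR_i(T)=\widetilde O(Lr_iT)$ for all $i\in I$ if $\Phi(r)\ge d/T$ with oblivious contexts, or if $\Phi(r)\ge d^2/T$ with adaptive contexts.*

### Equal Budgets

To compare with Cheng et al. (2024), we give all digits of $I$ the same budget. Define

$$\mathcal R_n(d,K,T)=\begin{cases}\sqrt{dT},&n=0,\\ d^{1/3}T^{2/3},&n=1,\\ \min\big\{d^{\frac13}(KT)^{\frac23},\ (dK)^{\frac1{n+1}}T^{\frac n{n+1}},\ d^{\frac1{2n}}T^{1-\frac1{2n}}\big\},&n\ge2.\end{cases}$$

**Corollary 1** *Let $T\ge d$. The budget $r_i=\mathcal R_n(d,K,T)/T$ has $\Phi(r)=d/T$. Hence, with oblivious contexts and probability at least $1-\delta$,*

$$PCR_i(T)=\widetilde O\big(L\,\mathcal R_n(d,K,T)\big)\qquad\text{for all }i\in I.$$

*The same holds for adaptive contexts with $d^2$ in place of $d$ throughout.*

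**Remark:** Fix the chain lengths. With oblivious contexts, the bound always improves $(dKT)^{2/3}$ by a factor of at least $d^{1/3}$, up to logarithms. With adaptive contexts it is never of larger order. In both settings, the polynomial dependence on $K$ disappears for $n\le1$, and for $n\ge2$ it stops once the last term attains the minimum.

## 5 Lower Bounds

The instances in this section have oblivious contexts and independent standard Gaussian noise. Learners may be randomized.

### Leading and Tail Digits

**Theorem 2** *Let $c\ge2$, $K\ge2$, $d\ge2m$ and $T\ge d^3$, and let $r$ be a budget with $\Phi(r)\le d/T$. For every learner there are an instance and a digit $i\in I$ with*

$$\mathbb E[PCR_i(T)]\ge\frac{r_iT}{1536\,m^2}.$$

**Remark:** Theorems 1 and 2 determine the attainable budgets up to logarithms and a polynomial in $m$. In particular, $\mathcal R_n$ is optimal in each of its regimes. If $n\ge1$ and $K$ is large enough for the caps in Definition 2 to be inactive, a budget is attainable exactly when

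$$r_1^2\min_{i\in J}r_i\gtrsim\frac dT\qquad\text{and}\qquad\prod_{i\in J}r_i\gtrsim\sqrt{\frac dT}.$$

For $d=2m$ the hard instances have a fixed arm set, so the exponents of $K$ and $T$ do not rely on changing contexts.

### Shared Digits

**Theorem 3** *Let $c,K,d\ge2$ and $2\le i\le m_2$. There are two instances such that, for every learner and every $T$, one of them has $\mathbb E[PCR_i(T)]\ge T/8$ and $\mathbb P(PCR_i(T)\ge T/16)\ge1/8$.*

**Remark:** Theorem 1 of Cheng et al. (2024) therefore cannot hold digit by digit when two chains have length at least two, whichever algorithm is used. Their experiments use chains of lengths 3 and 2. There the second digit is linear in the worst case, while the optimal common bound for the first and third is $d^{1/3}T^{2/3}$.

Our lower bounds count only the leading nonzero digit of each gap. All three theorems thus remain valid if later digits are discarded, as in the priority-based regret of Hüyük and Tekin (2021).

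## 6 Conclusions

For two or more priority chains, we identified the digits of the regret that can be made sublinear and found the optimal trade-off among them. Several questions are left open. The upper and lower bounds differ by logarithms and a polynomial in $m$. For adaptive contexts they also differ by the replacement of $d$ with $d^2$. Theorem 1 applies to a single chain, but we do not claim that it is optimal there. We have not treated the priority-level order of Cheng et al. (2024), and we report no experiments.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3: 397–422.

Cesa-Bianchi, N.; Lugosi, G.; and Stoltz, G. 2006. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3): 562–580.

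Cheng, J.; Xue, B.; Yi, J.; and Zhang, Q. 2024. Hierarchize Pareto dominance in multi-objective stochastic linear bandits. In *AAAI*.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. In *AISTATS*.

Drugan, M. M.; and Nowé, A. 2013. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

Guan, C.; and Xu, M. 2026. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096.

Hüyük, A.; and Tekin, C. 2021. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6): 1233–1266.

Joseph, M.; Kearns, M.; Morgenstern, J.; and Roth, A. 2016. Fairness in learning: Classic and contextual bandits. In *NeurIPS*.

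Lai, L.; Fiaschi, L.; and Cococcioni, M. 2020. Solving mixed Pareto-lexicographic multi-objective optimization problems: The case of priority chains. *Swarm and Evolutionary Computation*, 55: 100687.

Lattimore, T. 2015. The Pareto regret frontier for bandits. In *NeurIPS*.

Lu, S.; Wang, G.; Hu, Y.; and Zhang, L. 2019. Multi-objective generalized linear bandits. In *IJCAI*.

Russo, D.; and Van Roy, B. 2014. Learning to optimize via information-directed sampling. In *NeurIPS*.

Sergeyev, Y. D. 2017. Numerical infinities and infinitesimals: Methodology, applications, and repercussions on two Hilbert problems. *EMS Surveys in Mathematical Sciences*, 4(2): 219–320.

Tekin, C.; and Turgay, E. 2018. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14): 3799–3813.

Tversky, A. 1969. Intransitivity of preferences. *Psychological Review*, 76(1): 31–48.

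Xue, B.; et al. 2025a. Multiple trade-offs: An improved approach for lexicographic linear bandits. In *AAAI*.

Xue, B.; Cheng, J.; Liu, F.; Wang, Y.; Zhang, L.; and Zhang, Q. 2025b. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 26(223): 1–56.

Xue, B.; Wan, Y.; Lu, Z.; and Zhang, Q. 2026a. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. In *AAAI*.

Xue, B.; Cheng, J.; Jing, H.; Li, H.; and Qiu, S. 2026b. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

## Appendix

Throughout, $\phi=\Phi(r)$, and $e_k$ denotes a standard basis vector.

### A Proof of Lemma 1

The tuple $(\mu_h(a)+\zeta)_h$ is dominated by arm $b'$ if $\zeta<z(a,b')$, and is not dominated by it if $\zeta>z(a,b')$. So, among gross-scalars with nonnegative digits, every $\zeta>z(a)$ is admissible in Definition 1 and no $\zeta<z(a)$ is.

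If $z(a)$ has no negative digit, then $z(a)+\xi e_L$ is admissible for all $\xi>0$, and the infimum is $z(a)$. Otherwise the truncation in part 1 exceeds $z(a)$, and it is the least vector with nonnegative digits that does so. Since the means lie in $[-1,1]$, part 1 follows.

Because $z(a)\ge z(a,a)=0$, the first digit of $z(a)$ is nonnegative and equals $\Delta_1(a)$. Taking the first digit commutes with lexicographic minima and maxima. This gives the formula in part 2 and shows that $b$ attains it. If $\Delta_1(b)>0$, some $b'$ would exceed $b$ in every head. Then $z(a,b')>z(a,b)$, a contradiction.

Finally, let $i\in J$ and $\Delta_i(a)>0$. By part 1, the digits of $z(a,b)$ before $i$ are nonnegative and digit $i$ equals $\Delta_i(a)$. Only chain 1 can have a nonzero $i$-th digit, so $z(a,b)=f(b)-f(a)$. This proves part 3. ∎

### B Proof of Theorem 1

**Lemma 2** *With probability at least $1-\delta$, the following event $\mathcal E$ holds. In every round, for every arm $a$ and every $0\le s\le s(a)$, all entries of $\hat\mu^s(a)-\mu(a)$ have absolute value at most $2^{-s}$.*

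*Proof.* The case $s=0$ is immediate. For $s\ge1$, it suffices to show that

$$|\langle\hat{\boldsymbol\theta}^s_k-\boldsymbol\theta^*_k,\mathbf x\rangle|\le\beta\|\mathbf x\|_{V_s^{-1}}\tag{2}$$

in every round, for every objective $k$ and every current context $\mathbf x$.

*Adaptive contexts.* The decision to store a round is made before its noise is seen, so Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011) applies to each layer. It states that, with probability at least $1-\delta'$, at all times

$$\|\hat{\boldsymbol\theta}^s_k-\boldsymbol\theta^*_k\|_{V_s}\le1+R\sqrt{\log\det V_s+2\log(1/\delta')}.$$

Taking $\delta'=\delta/(mS)$ and using $\det V_s\le(1+T)^d$ gives (2).

*Oblivious contexts.* Fix $s$. Let the *reduced history* record which rounds are stored in each layer $q\le s$, the arms played in them, and the rewards in layers $q<s$.

Whether the current round is stored in layer $q$, and with which arm, depends only on the contexts, on $V_1,\dots,V_q$, and on the estimates of layers below $q$. This is clear in the head stage. In the tail stage it holds because depths are examined in increasing order, and challenges to an arm of depth at most $q-1$ use only layers up to $q-1$.

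Now fix a set $\mathcal T$ of rounds. By induction on $t$, the event that exactly the rounds of $\mathcal T$ are stored in layers below $s$ is determined by $(\eta_t)_{t\in\mathcal T}$. On that event, the whole reduced history is determined by the same variables. The rounds stored in layer $s$ lie outside $\mathcal T$. So, conditionally on the whole reduced history, their contexts are fixed and their noises are independent and $R$-sub-Gaussian.

The estimation error is

$$\sum_{\tau\in\Psi_s}(\mathbf x^\top V_s^{-1}\mathbf x_{\tau,a_\tau})\,\eta_{\tau,a_\tau,k}\;-\;\mathbf x^\top V_s^{-1}\boldsymbol\theta^*_k.$$

The squared coefficients in the sum add up to at most $\|\mathbf x\|^2_{V_s^{-1}}$. The last term has absolute value at most $\|\mathbf x\|_{V_s^{-1}}$. The sub-Gaussian tail bound and a union bound over $t,a,k,s$ give (2). ∎

The next lemma is the core of the analysis.

**Lemma 3** *On $\mathcal E$, the challenge relation has no directed cycle. Hence every nonempty set of arms contains an arm that no member of the set challenges.*

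*Proof.* Suppose there is a simple cycle. It has at most $K$ edges $a\to b$, where $b$ challenges $a$. Give each edge a *type*, namely a digit at which the challenge occurs. Give it also the width $w(a)$ and the weight $\chi(a)\ge1$ of its starting arm.

On $\mathcal E$ we have

$$f_j(b)-f_j(a)\le U_j(a,b)\le f_j(b)-f_j(a)+4\max\{w(a),w(b)\}.\tag{3}$$

By (1), for $j\in J$, every edge of type at least $j$ therefore satisfies

$$f_j(b)-f_j(a)\ge\lambda r_j\chi(a)\,\mathbb I(\text{type}=j)-4\big(w(a)+w(b)\big).\tag{4}$$

Put $\rho=\epsilon/\sqrt\phi$. Then $\lambda\ge32L\rho$ and $\lambda\ge32$. Terms (a) and (c) of Definition 2 give, for $j\in J$ and $i\in J$ with $i>j$,

$$\epsilon\le\rho r_j,\qquad \epsilon\sqrt{K_{j,i-1}K_{j,i}/r_i}\le\rho r_j.\tag{5}$$

A *$j$-path* is a sequence of distinct consecutive edges of the cycle, all of type at least $j$. It may be the entire cycle. We prove the following two statements by downward induction on $j\in J$.

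- $(\mathrm A_j)$ Every $(j+1)$-path has total width at most $(L-1)\rho r_j$.
- $(\mathrm B_j)$ In every $j$-path, the edges of type $j$ have total weight at most $1/(2r_j)$.

*Step 1: the statements $(\mathrm B_l)$ for $l>j$ imply $(\mathrm A_j)$.* For $j=L$ there is nothing to prove, so let $j<L$.

For $l>j$, deleting the edges of type $l$ from an $l$-path leaves at most $1/r_l$ nonempty $(l+1)$-paths. This is clear if there is no such edge. If there are $k\ge1$ of them, then $k+1\le2k\le1/r_l$ by $(\mathrm B_l)$.

Take a $(j+1)$-path and a digit $i>j$, and delete in turn the edges of types $j+1,\dots,i-1$. The number of nonempty $i$-paths left is at most $\prod_{j<l<i}r_l^{-1}$ and at most $K$, hence at most $K_{j,i-1}$. By $(\mathrm B_i)$, the edges of type $i$ have total weight at most $K_{j,i-1}/r_i$. Their number is at most $\min\{K,K_{j,i-1}/r_i\}\le K_{j,i}$.

Since $w^2\le\epsilon^2\chi$, the Cauchy–Schwarz inequality and (5) bound their total width by

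$$\epsilon\sqrt{K_{j,i}K_{j,i-1}/r_i}\le\rho r_j.$$

Summing over $i>j$ proves $(\mathrm A_j)$.

*Step 2: $(\mathrm A_j)$ implies $(\mathrm B_j)$.* Consider a $j$-path from $a'$ to $a''$ that contains an edge of type $j$. Let $G\ge1$ be the total weight of its edges of type $j$. Since $w\le\epsilon\chi$, their total width is at most $\rho r_jG$. Deleting them leaves at most $G+1\le2G$ paths to which $(\mathrm A_j)$ applies. So the total width $W$ of the path satisfies

$$W\le\rho r_jG+2G(L-1)\rho r_j\le2L\rho r_jG\le\lambda r_jG/16.$$

The sum of $w(a)+w(b)$ over the edges of the path is $2W+w(a'')-w(a')$. Summing (4) therefore gives

$$f_j(a'')-f_j(a')+4\big(w(a'')-w(a')\big)\ge\lambda r_jG-8W\ge\lambda r_jG/2.\tag{6}$$

The left side is at most 6. Thus $G\le12/(\lambda r_j)\le1/(2r_j)$, which completes the induction.

*Step 3.* Let $j$ be the smallest type on the cycle. The entire cycle is a $j$-path with $a'=a''$. The left side of (6) is then zero and the right side is positive, a contradiction. ∎

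*Proof of Theorem 1.* We work on $\mathcal E$.

*Elimination.* Let $\mathcal P=\{a:\Delta_1(a)=0\}$. By Lemma 1, this set contains every witness and so is nonempty. We claim that every set $\mathcal A_s$ that is constructed satisfies

$$\mathcal P\subseteq\mathcal A_s,\qquad \Delta_1(a)\le4\cdot2^{-s}\ \text{ for all }a\in\mathcal A_s.\tag{7}$$

This is clear for $s=0$. When $\mathcal A_s$ is constructed, all arms of $\mathcal A_{s-1}$ have depth at least $s$, so their estimated differences have error at most $2^{1-s}$. Arms of $\mathcal P$ therefore survive. If $a$ survives, comparing it with its witness in $\mathcal P\subseteq\mathcal A_{s-1}$ gives $\Delta_1(a)\le2\cdot2^{1-s}$. This proves (7). By Lemma 3, step 4 is never reached.

*Total squared width.* A round stored in layer $q$ has $w(a_t)=2^{1-q}<2\beta\|\mathbf x_{t,a_t}\|_{V_q^{-1}}$, with $V_q$ taken before the update. By the elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11), the numbers $\|\mathbf x_{t,a_t}\|^2_{V_q^{-1}}$ in one layer sum to at most $2d\log(1+T)$. Rounds with $s(a_t)=S$ contribute at most $T4^{-S}\le1$ to $\sum_t w(a_t)^2$. Hence

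$$\sum_tw(a_t)^2\le H=\epsilon^2T,\qquad \sum_t\chi(a_t)\le2T.\tag{8}$$

*The leading digit.* By (7) and (8), rounds played in the head stage contribute at most $4\sum_tw(a_t)\le4\epsilon T\le\lambda r_1T$. Rounds played in the tail stage contribute at most $4\cdot2^{-s_0}T\le4\lambda r_1T$.

*A tail digit $i$.* A round played in the head stage has $w(a_t)>\lambda r_1$. By (8) and term (b) of Definition 2, the number of such rounds is at most

$$\frac{\epsilon^2T}{\lambda^2r_1^2}\le\frac{\phi T}{r_1^2}\le r_iT.$$

They contribute at most $2r_iT$.

Now let $a$ be played in the tail stage, with $\Delta_i(a)>0$. Its witness $b\ne a$ lies in $\mathcal A_{s_0}$. By Lemma 1 and (3), we have $U_j(a,b)\ge0$ for all $j<i$ in $J$, and $U_i(a,b)\ge\Delta_i(a)$. Since $b$ does not challenge $a$, it follows that $\Delta_i(a)\le\lambda r_i\chi(a)$. By (8), these rounds contribute at most $2\lambda r_iT$.

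Thus $PCR_i(T)\le5\lambda r_iT$ for every $i\in I$, which is the stated bound. The last assertion holds because $H=\widetilde O(d)$ for oblivious contexts and $H=\widetilde O(d^2)$ for adaptive ones. ∎

### C Proof of Corollary 1

Let $r_i=u\in(0,1]$ for all $i\in I$. Then $\Phi(r)=u^2$ for $n=0$ and $\Phi(r)=u^3$ for $n=1$. For $n\ge2$, the smallest term is (c) with $i-j=n-1$, and it equals

$$u^3\max\{K^{-1},u^{n-2}\}\max\{K^{-1},u^{n-1}\}=\max\{u^3/K^2,\ u^{n+1}/K,\ u^{2n}\}.$$

In each case $\Phi(r)=d/T$ exactly when $u=\mathcal R_n(d,K,T)/T$. Now apply Theorem 1. ∎

### D Proof of Theorem 2

A *table* assigns a mean vector in $[-1,1]^m$ to each of $N$ arms. We construct two tables such that every arm is costly in one of them, and more costly the better it distinguishes them.

**Lemma 4** *Let $c,K\ge2$. There are $N\le K$ and tables $\mu^+,\mu^-$ on $[N]$ with the following property. Put*

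$$v(a)=\|\mu^+(a)-\mu^-(a)\|_\infty,\qquad \psi(a)=1+v(a)^2/\phi.$$

*Every arm $a$ has a sign $\sigma(a)$ such that, in table $\sigma(a)$, the leading nonzero digit of $\Delta(a)$ is at some position $i(a)\in I$ and satisfies*

$$\Delta_{i(a)}(a)\ge r_{i(a)}\psi(a)/36.\tag{9}$$

*Proof.* We distinguish cases according to the term of Definition 2 that equals $\phi$. Unspecified means are zero. In every case, $\sigma(a)=+$ for odd $a$ and $\sigma(a)=-$ for even $a$.

*Case 1: $\phi=r_1^2$.* Take $N=2$. All heads of arm 2 equal $r_1$ in table $+$, and all heads of arm 1 equal $r_1$ in table $-$. Each arm has $\psi(a)=2$, and $\Delta_1(a)=r_1$ in table $\sigma(a)$.

*Case 2: $\phi=r_1^2r_i$ with $i\in J$.* Take $N=2$, with $f_i(2)=1$ in both tables. In table $+$, arm 1 has head 0 in chain 1 and head $-r_1/2$ in the other chains. In table $-$, all its heads equal $r_1/2$. Then $\Delta(1)=e_i$ in table $+$, and $r_i\psi(1)=r_i+1\le2$. Also $\Delta_1(2)=r_1/2$ in table $-$, and $\psi(2)=1$.

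*Heads for the remaining cases.* Let $N$ be even. Write $a'=a+1$ for $a<N$, and $N'=1$. For each sign $\sigma$, the pairs $\{a,a'\}$ with $\sigma(a)=\sigma$ partition $[N]$. Put $\xi=\sqrt\phi/N$. In table $\sigma(a)$, assign heads to this pair as follows.

| Arm | Head of chain 1 | Head of every other chain |
|---|---|---|
| $a$ | $\xi a$ | $-\xi a$ |
| $a'$ | $\xi a$ | $-\xi a+\xi$ |

The heads of an arm differ between the two tables by at most $\sqrt\phi$.

In table $\sigma(a)$, an arm from a pair with a smaller index is below $a$ in the head of chain 1. An arm from a pair with a larger index, which is at least $a+2$, is below $a$ in all other heads. So $z(a,b)<0$ for $b\notin\{a,a'\}$. Moreover $z(a,a')=f(a')-f(a)$, because this vector has first digit 0 while the other chains have first digit $\xi>0$. Lemma 1 now gives:

$(\ast)$ If the leading nonzero digit of $f(a')-f(a)$ in table $\sigma(a)$ is positive, it is also the leading nonzero digit of $\Delta(a)$.

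*Case 3: $\phi=r_j^2$ with $j\in J$.* Use these heads with $N=2$. Put $f_j(2)=r_j$ in table $+$ and $f_j(1)=r_j$ in table $-$. Then $\psi(a)\le2$, and $(\ast)$ gives $\Delta_j(a)=r_j$ in table $\sigma(a)$.

*Case 4: $\phi=r_j^2r_i/(QM)$, where $j<i$ lie in $J$, $Q=K_{j,i-1}$ and $M=K_{j,i}$.* Note that $1\le Q\le M\le\min\{K,Q/r_i\}$.

Let $N$ be the largest power of two not exceeding $\max\{2,M\}$. Let $Q_0\ge1$ be the largest power of two not exceeding $\min\{Q,N/2\}$, and put $n_i=N/Q_0$. Then

$$2\le N\le K,\qquad M\le2N,\qquad Q\le4Q_0,\qquad 2\le n_i\le2/r_i.$$

To see the last inequality, suppose $n_i>2$. Then $N\le M$ and $Q_0>Q/2$, so $n_i<2M/Q\le2/r_i$.

Since $Q_0$ is a power of two and $Q_0\le\prod_{j<l<i}2^{\lceil\log_2(1/r_l)\rceil}$, we can write $Q_0=\prod_{j<l<i}n_l$ with positive integers $n_l\le2/r_l$.

Identify the arms $1,\dots,N$ with the integer tuples $(g_{j+1},\dots,g_i)$, $0\le g_l<n_l$, listed in increasing lexicographic order. Use the heads above, and in both tables put

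$$f_l(a)=g_l/n_l\qquad(j<l\le i).$$

For $a<N$, let $i(a)$ be the first coordinate at which $a$ and $a'$ differ. That coordinate increases by one from $a$ to $a'$. Put $i(N)=j$. The number of arms with $i(a)=i$ is $N_i=N(1-1/n_i)\ge N/2$.

Let $\omega_a=r_j/N_i$ for these arms and $\omega_a=0$ for the others. Put $p_a=-\sum_{b\le a}\omega_b$, so that $p_0=0$ and $p_N=-r_j$. Define

$$f_j(a)=\begin{cases}p_a&\text{in table }\sigma(a),\\ p_{a-1}&\text{in the other table}.\end{cases}$$

Then $\psi(a)\le2+\omega_a^2/\phi$.

In table $\sigma(N)$ we have $f_j(1)-f_j(N)=r_j$. Since $\psi(N)\le2$, statement $(\ast)$ gives (9) for arm $N$.

For $a<N$, we have $f_j(a)=f_j(a')=p_a$ in table $\sigma(a)$. By $(\ast)$, the leading nonzero digit of $\Delta(a)$ is at position $i(a)$ and equals $1/n_{i(a)}$. If $i(a)<i$, then

$$r_{i(a)}\psi(a)\le2r_{i(a)}\le4/n_{i(a)}.$$

If $i(a)=i$, then

$$r_i\psi(a)\le2r_i+\frac{QM}{N_i^2}\le\frac4{n_i}+\frac{4\cdot4Q_0\cdot2N}{N^2}=\frac{36}{n_i}.$$

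So (9) holds for every arm. ∎

*Proof of Theorem 2.* The function $\Phi$ is continuous and equals 1 at the all-ones budget. Increasing $r$ only strengthens the conclusion, so we may assume $\phi=d/T\le d^{-2}$. Take the tables of Lemma 4 and duplicate arms until there are $K$, which changes no gap. Since gaps are at most 2 and $r_{i(a)}\ge\sqrt\phi$, inequality (9) gives

$$v(a)^2\le72\sqrt\phi\le72/d.\tag{10}$$

*Linear instances.* Put $B=\lfloor d/m\rfloor-1$, $T_0=\lfloor T/B\rfloor$ and $\gamma=1/(4m)$. Then $B\ge1$, $B\ge d/(3m)$ and $BT_0\ge T/2$. Divide the first $BT_0$ rounds into $B$ blocks of length $T_0$. Any later rounds repeat the contexts of the last block.

We use $B+1$ groups of $m$ coordinates, numbered $0,\dots,B$. In block $\nu$, the context of arm $a$ is zero except for

$$\frac{\gamma}{\sqrt2}\big(\mu^+(a)+\mu^-(a)\big)\ \text{ in group }0,\qquad \frac{\gamma\sqrt B}{\sqrt2}\big(\mu^+(a)-\mu^-(a)\big)\ \text{ in group }\nu.$$

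By (10), $Bm\le d$ and $m\ge2$, its squared norm is at most $2\gamma^2(m+18)\le1$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_B$. Let $\boldsymbol\theta^*_k$ equal $e_k/\sqrt2$ in group 0 and $\sigma_\nu e_k/\sqrt{2B}$ in each group $\nu\ge1$. Then $\|\boldsymbol\theta^*_k\|=1$, and the mean vector of arm $a$ in block $\nu$ is $\gamma\mu^{\sigma_\nu}(a)$.

*One block.* Fix $\nu$ and condition on the history before block $\nu$, which is independent of $\sigma_\nu$. Number the rounds of the block from 1. Let $\tau$ be the first round with $\sum_{t\le\tau}\psi(a_t)\ge T_0$. Since $\psi\ge1$, we have $\tau\le T_0$.

Let $P_\pm$ be the law, given $\sigma_\nu=\pm$, of the actions through round $\tau$ and the rewards before round $\tau$. We have $v^2\le\phi\psi$ and $\sum_{t<\tau}\psi(a_t)<T_0$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(P_+\|P_-)=\frac{\gamma^2}2\,\mathbb E_+\sum_{t<\tau}\|\mu^+(a_t)-\mu^-(a_t)\|_2^2\le\frac{\gamma^2m\phi T_0}{2}\le\frac{\gamma^2md}{2B}\le\frac3{32}.$$

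By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is less than $1/4$.

Let $F$ be the event that rounds with $\sigma(a_t)=+$ account for at least half of $\sum_{t\le\tau}\psi(a_t)$. Then $P_+(F)+P_-(F^c)\ge3/4$.

Put $Z=\sum_{i\in I}PCR_i(T)/r_i$, which is a sum of nonnegative terms. By (9), the block contributes at least $\gamma T_0/72$ to $Z$ if $\sigma_\nu=+$ and $F$ occurs. The same holds if $\sigma_\nu=-$ and $F$ fails. Its expected contribution is thus at least $\frac38\cdot\gamma T_0/72=\gamma T_0/192$.

*All blocks.* Summing over the blocks gives $\mathbb E Z\ge\gamma T/384=T/(1536m)$. Some fixed choice of signs attains at least this value. Since $|I|\le m$, some $i\in I$ then has $\mathbb E[PCR_i(T)]/r_i\ge T/(1536m^2)$. ∎

### E Proof of Theorem 3

Arm 1 has context $\mathbf 0$, and arm 2 has context $\frac12e_1+\xi_te_2$, where $\xi_t=2^{-t-1}/\sqrt c$. All further arms are copies of arm 1, and we identify them with it.

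In both instances, the $i$-th objective of chain 1 has parameter $e_1$, and the $i$-th objective of chain 2 has parameter $-e_1$. In instance $+$, every head except that of chain 1 has parameter $e_2$. In instance $-$, every head except that of chain 2 has parameter $-e_2$. All other parameters are zero.

In instance $+$, we have $\mu_1(2)-\mu_1(1)=\frac12e_i$, while the difference in every other chain has first digit $\xi_t>0$. Lemma 1 gives $\Delta(1)=\frac12e_i$ and $\Delta(2)=0$. In instance $-$, the same argument with chain 2 gives $\Delta(2)=\frac12e_i$ and $\Delta(1)=0$.

The instances differ only in the $c$ heads of arm 2, each by at most $2\xi_t$ in round $t$. The relative entropy between the laws of the history is therefore at most $2c\sum_t\xi_t^2\le1/6$. By Pinsker's inequality,

$$\mathbb P_+(a_t=1)+\mathbb P_-(a_t=2)\ge1/2\qquad\text{for every }t.$$

Hence $\mathbb E_+[PCR_i(T)]+\mathbb E_-[PCR_i(T)]\ge T/4$, and one of the two expectations is at least $T/8$. In that instance, $PCR_i(T)\le T/2$ implies

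$$\mathbb P\big(PCR_i(T)\ge T/16\big)\ge\frac{T/8-T/16}{T/2}=\frac18.\qquad∎$$
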